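# The Price of Smoothing SQRT-Lasso for Arbitrary Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. (2016) explain the speed of iterative shrinkage thresholding (ISTA) on the smoothed SQRT-Lasso by a sparse linear model for the response. We ask what the iteration costs when the response is arbitrary. We take step sizes proportional to the residual norm, truncated below at the smoothing parameter $\mu$. We assume a restricted eigenvalue type condition, and a regularization parameter $\lambda$ above a level set by the design. The cost is then governed by the sensitivity of the fitted noise level to $\lambda$. Wherever that level is continuous, the worst-case time to halve the KKT residual, over a class of starts that includes pathwise warm starts, equals this sensitivity up to design constants and an additive $\log(1/\mu)$. For every response of unit norm, precision $\varepsilon$ takes $O(\log(1/\mu)/\varepsilon)$ iterations at each such $\lambda$, and $O(\log(1/\mu)\log(1/\varepsilon))$ on average over $\lambda$. Both orders are attained. For Gaussian designs with unit variances, bounded spectrum and large $d/n$, we find a sharp threshold at $\sqrt{2\log(d/n)/n}$. Any fixed factor above it, these bounds hold. Any fixed factor below it, every unit response needs more than $1/\mu$ iterations from zero.

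## 1 Introduction

Given a design matrix $X\in\mathbb R^{n\times d}$ and a response $y\in\mathbb R^n$, both divided by $\sqrt n$, the SQRT-Lasso of Belloni et al. (2011) minimizes
$$\mathcal F_{0,\lambda}(\theta)=\|y-X\theta\|_2+\lambda\|\theta\|_1. \tag{1.1}$$
Its regularization parameter can be chosen without knowing the noise level, but its loss is not smooth. Li et al. (2016) smooth the loss as in Nesterov (2005), which gives
$$\mathcal F_{\mu,\lambda}(\theta)=\|y-X\theta\|_\mu+\lambda\|\theta\|_1,\qquad \|r\|_\mu=\max_{\|u\|_2\le1}\Big\{u^\top r-\frac\mu2\|u\|_2^2\Big\}. \tag{1.2}$$
They run ISTA on (1.2) along a decreasing sequence of values of $\lambda$, following the Lasso homotopy of Xiao and Zhang (2013).

Their analysis assumes $y=X\theta^*+\epsilon$ with sparse $\theta^*$ and sub-Gaussian noise. The late stages of the path (Phase II) converge linearly, because the noise keeps the residual away from zero near $\theta^*$. For the early stages (Phase I), the iteration bound is proportional to $\|X\|_2^2/(\mu\varepsilon)$ at precision $\varepsilon$. A later version (Li et al., 2019) removes the smoothing and explicitly leaves the early stages without a guarantee.

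Other algorithms for (1.1) include alternating minimization over $\theta$ and a noise level (Sun and Zhang, 2012), its smoothed version (Ndiaye et al., 2017), and soft thresholding at a level proportional to the residual norm (Bunea et al., 2014; Boccacci et al., 2025). Mayrink Verdun et al. (2024) prove global linear convergence for a reweighted least squares method in a sparse recovery setting. To our knowledge, none of these works answers the following question.

*If nothing is assumed about the response, what determines the cost of ISTA on (1.2), and when does a small $\mu$ have to be paid for?*

Let $\hat\sigma(\lambda)$ be the noise level fitted by (1.2). We show that the relevant quantity is the slope of $\log\hat\sigma$ against $\log\lambda$, which we call the sensitivity. Under a condition that involves only $X$ and $\lambda$, we prove the following for every response.

(I) The sensitivity bounds the time needed to halve the KKT residual, up to an additive term logarithmic in $1/\mu$. Where $\hat\sigma$ is continuous, it also bounds the worst-case halving time from below (Theorem 3.4).

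(II) The total increase of $\log\hat\sigma$ is at most $\log(\|y\|_2/\mu)$, so few values of $\lambda$ can be hard. This gives worst-case and average iteration bounds, and both are tight (Theorem 3.5 and Proposition 3.6).

(III) In every stage of the pathwise scheme, including Phase I, the factor $1/\mu$ improves to $\log(1/\mu)$. If the grid of regularization parameters is randomly shifted, the expected cost is also logarithmic in the precision (Theorem 3.8).

For well-conditioned Gaussian designs with large $d/n$, the condition holds as soon as $\lambda$ exceeds $\sqrt{2\log(d/n)/n}$ by a fixed factor. Below this level by a fixed factor, ISTA started from zero pays the full price $1/\mu$ on every response (Theorem 3.9).

Several ingredients are known. With $\mu=0$ and no line search, our iteration is that of Bunea et al. (2014) and Boccacci et al. (2025). The decrease of the subgradient norm is classical for gradient flows (Brézis, 1973) and has proximal gradient analogues (Taylor et al., 2018). Bounds on the support of a minimizer through its KKT conditions appear in Bickel et al. (2009) and Foucart (2023). Berk et al. (2023) study how the SQRT-Lasso solution varies with $\lambda$, as a question of stability. The scale $\sqrt{\log(d/n)/n}$ is familiar from Gaussian polytopes and minimum $\ell_1$ norm interpolation (Gluskin, 1989; Wang et al., 2022). The new step is to show that a small KKT residual confines the current noise level to an interval whose length is set by the sensitivity, and to count the iterations that fit into this interval.

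**Notations:** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|v\|_0$ for the support size, and $B_p$ for the unit $\ell_p$ ball. The matrix $X_J$ consists of the columns indexed by $J$. Soft thresholding at level $\lambda$ is $\mathcal S_\lambda$, so $\|\mathcal S_\lambda(g)\|=\operatorname{dist}(g,\lambda B_\infty)$. The letter $C$ denotes absolute constants. Throughout, $0<\mu\le\|y\|$ and
$$D=1+\log(\|y\|/\mu).$$

## 2 Algorithm

We keep the three components of Li et al. (2016) and change the step size rule.

(I) **Smoothing.** Define
$$r(\theta)=y-X\theta,\qquad \sigma(\theta)=\max\{\|r(\theta)\|,\mu\},\qquad u(\theta)=r(\theta)/\sigma(\theta).$$
The smoothed loss has gradient $-X^\top u(\theta)$, and
$$\|r\|_\mu=\min_{\sigma\ge\mu}\Big\{\frac{\|r\|^2}{2\sigma}+\frac{\sigma-\mu}2\Big\},\qquad \|r\|-\frac\mu2\le\|r\|_\mu\le\|r\|. \tag{2.1}$$
The minimum is attained at $\max\{\|r\|,\mu\}$. We measure optimality by the KKT residual
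$$w_\lambda(\theta)=\min_{z\in\partial\|\theta\|_1}\|X^\top u(\theta)-\lambda z\|.$$
Li et al. use the $\ell_\infty$ version $\omega_\lambda(\theta)$, which is at most $w_\lambda(\theta)$.

(II) **ISTA.** Given $\theta$ and $L>0$, the trial step is
$$\eta=\frac{\sigma(\theta)}L,\qquad \theta^+=\mathcal S_{\eta\lambda}\big(\theta+\eta X^\top u(\theta)\big),\qquad v=\frac{\theta^+-\theta}\eta. \tag{2.2}$$
It is accepted if
$$\mathcal F_{\mu,\lambda}(\theta^+)\le\mathcal F_{\mu,\lambda}(\theta)-\frac\eta2\|v\|^2\qquad\text{and}\qquad w_\lambda(\theta^+)\le\|v\|. \tag{2.3}$$
Otherwise $L$ is doubled and the trial is repeated. We start from $L=L_{\rm init}$ and never decrease $L$. Each trial costs one product with $X$ and one with $X^\top$. By Lemma A.2, every trial is accepted once $L$ is large enough, so our results also cover the iteration with a fixed large $L$ and no tests.

(III) **Pathwise optimization.** Given $\lambda_1>\dots>\lambda_N$, stage $K$ runs ISTA at $\lambda_K$ until $\omega_{\lambda_K}\le\varepsilon_K$. The first stage starts from zero, and each later stage starts from the previous output.

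## 3 Computational and Probabilistic Analysis

We make one assumption, and it does not involve $y$.

**Assumption 3.1.** There are $\beta>0$, $\lambda_{\min}>\tau\ge0$ and $\rho\in(0,\beta^2]$ such that, with $k=4\beta^2/(\lambda_{\min}-\tau)^2$,
$$\|Xv\|\le\beta\|v\|+\tau\|v\|_1\quad\text{for all }v, \tag{3.1}$$
$$\|Xv\|^2\ge\rho\|v\|^2\quad\text{whenever }\|v\|_0\le2k. \tag{3.2}$$

The restricted eigenvalue condition used by Li et al. (2016) is
$$\psi_{\min}\|v\|^2-\varphi_{\min}\tfrac{\log d}n\|v\|_1^2\le\|Xv\|^2\le\psi_{\max}\|v\|^2+\varphi_{\max}\tfrac{\log d}n\|v\|_1^2.$$
It implies Assumption 3.1 with $\beta^2=\psi_{\max}$, $\tau^2=\varphi_{\max}\log d/n$, $\rho=\psi_{\min}/2$ and $\lambda_{\min}=\tau+4\sqrt{\psi_{\max}\varphi_{\min}\log d/(\psi_{\min}n)}$. We write
$$\chi=\frac{\lambda_{\min}}{\lambda_{\min}-\tau},\qquad L_*=9\chi^2\beta^2,\qquad \kappa=\frac{\max\{L_{\rm init},2L_*\}}\rho.$$
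In the example above, none of these depends on $n$ or $d$.

**Definition 3.2.** A point $\theta$ is *admissible* at $\lambda$ if $w_\lambda(\theta)\le\beta$ and $\mathcal F_{\mu,\lambda}(\theta)\le2\mathcal F_{\mu,\lambda}(0)$.

We will see that for $\lambda\ge\lambda_{\min}$ the admissible points include zero, the warm starts of Theorem 3.8, and the minimizers at nearby regularization parameters.

For each $\lambda>0$, fix a minimizer $\hat\theta(\lambda)$ of (1.2) and put $\hat\sigma(\lambda)=\sigma(\hat\theta(\lambda))\in[\mu,\|y\|]$. Comparing the objectives at two values of $\lambda$ shows that the minimizer at the larger one has no larger $\ell_1$ norm and no smaller loss. Hence $\hat\sigma$ is nondecreasing, whichever minimizers are chosen.

**Definition 3.3.** The *sensitivity* at $\lambda$ and resolution $h>0$, and its supremum over fine resolutions, are
$$\xi_\lambda(h)=\frac1{2h}\log\frac{\hat\sigma(\lambda e^h)}{\hat\sigma(\lambda e^{-h})},\qquad \Xi_\lambda=\sup_{0<h\le1/(4\chi)}\xi_\lambda(h).$$

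This is a property of the statistical estimator and does not refer to any algorithm. It differs from the "tuning insensitivity" of SQRT-Lasso, which says that a good $\lambda$ does not depend on the noise level.

### 3.1 Computational Theory

Let the *halving time* $H_\lambda$ be the least $t$ such that $w_\lambda(\theta^{(t)})\le w_\lambda(\theta^{(0)})/2$ for every admissible $\theta^{(0)}$.

**Theorem 3.4.** Suppose Assumption 3.1 holds, $\lambda\ge\lambda_{\min}$ and $L_{\rm init}\ge L_*$. For every response,
$$H_\lambda\le C\kappa\,(\Xi_\lambda+\chi D).$$
If $\hat\sigma$ is continuous at $\lambda$, then also $H_\lambda\ge\Xi_\lambda/4$.

Both bounds apply to each individual response. They show that, up to the term $\chi D$, slow convergence occurs exactly where the noise estimate is unstable in $\lambda$.

Next, let $T_\lambda(\varepsilon)$ be the number of iterations that ISTA takes to reach $w_\lambda\le\varepsilon\sqrt\rho$.

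**Theorem 3.5.** Suppose Assumption 3.1 holds and $\lambda\ge\lambda_{\min}$. For every response, every admissible start and every $\varepsilon>0$,
$$T_\lambda(\varepsilon)\le92\,\kappa D/\varepsilon. \tag{3.3}$$
If $\varepsilon<1$, then also
$$T_\lambda(\varepsilon)\le C\kappa\Big(\chi D+\int_\varepsilon^1\big(1+\xi_\lambda(h)\big)\frac{dh}h\Big). \tag{3.4}$$
If $\log\lambda$ is uniform on an interval of length one contained in $[\log\lambda_{\min},\infty)$, the mean of the right side of (3.4) is at most
$$C\kappa D\,\big(\chi+\log(1/\varepsilon)\big). \tag{3.5}$$
Moreover, for $\varepsilon<1$ and $t\ge T_\lambda(\varepsilon)$,
$$\mathcal F_{0,\lambda}(\theta^{(t)})\le\frac{1+\varepsilon}{1-\varepsilon}\Big(\min\mathcal F_{0,\lambda}+\frac\mu2\Big). \tag{3.6}$$

Take $\mu=\varepsilon\|y\|$ and treat $\kappa$ and $\chi$ as constants. Then for any response, the unsmoothed problem (1.1) is solved to additive error $O(\varepsilon\|y\|)$ in $O(\log^2(1/\varepsilon))$ iterations on average over $\lambda$.

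The averaging cannot be omitted. Call $y\neq0$ *critical at $\lambda^\circ$* if $y=X\theta^\circ$ for some $\theta^\circ$ with $X^\top y/\|y\|\in\lambda^\circ\partial\|\theta^\circ\|_1$.

**Proposition 3.6.** Suppose Assumption 3.1 holds, $L_{\rm init}\ge L_*$, and $y$ is critical at some $\lambda^\circ\ge2\lambda_{\min}$. If $\lambda=\lambda^\circ e^{-h}$ with $4\varepsilon<h\le1/(4\chi)$, then ISTA started from zero satisfies
$$T_\lambda(\varepsilon)\ge\frac{\log(\|y\|/\mu)-\varepsilon}{2h}.$$

For small $\varepsilon$ and $\mu/\|y\|$, the choice $h=5\varepsilon$ matches (3.3), and integrating over $h$ matches (3.5), up to factors depending on $\kappa$ and $\chi$. Theorem 3.9 shows that isotropic Gaussian designs have critical responses at the usual order $\lambda^\circ\asymp\sqrt{\log d/n}$.

At the other extreme, the sensitivity is bounded when no sparse fit has a much smaller residual than SQRT-Lasso.

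**Proposition 3.7.** Suppose Assumption 3.1 holds, $\lambda\ge\lambda_{\min}$, and $\Delta=\min_{\|\theta\|_0\le2k}\|y-X\theta\|\ge\mu$. Then $\Xi_\lambda\le2\hat\sigma(2\lambda)^2/\Delta^2$.

Since $\xi_\lambda(h)\le D/(2h)$, bound (3.4) is at most $C\kappa\big(\chi D+(1+\Xi_\lambda)\log(1/\varepsilon)\big)$. A bounded ratio $\hat\sigma(2\lambda)/\Delta$ therefore gives a linear rate at that particular $\lambda$.

We now turn to the whole path.

**Theorem 3.8.** Suppose Assumption 3.1 holds, $\lambda_N\ge\lambda_{\min}$, and $0<\varepsilon_K\le(\lambda_K-\tau)/2$ for all $K$. For every response, the following hold.

(I) Stage $K$ starts from an admissible point and takes at most $92\kappa\sqrt\rho\,D/\varepsilon_K$ iterations.

(II) Let $\lambda_K=\Lambda e^{-q(K-U)}$, where $q>0$, $\Lambda e^{-qN}\ge\lambda_{\min}$ and $U$ is uniform on $[0,1]$. If all $\varepsilon_K\ge\varepsilon\sqrt\rho$ for some fixed $\varepsilon\in(0,1)$, then the expected total number of iterations is at most
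$$C\kappa\big(N\chi D+(N+D/q)\log(1/\varepsilon)\big).$$

The tolerances $\varepsilon_K=\lambda_K/4$ of Li et al. (2016) are allowed when $\lambda_N\ge2\tau$. With the step rule of §2, part (I) improves their Phase I bound exponentially in $1/\mu$. It also removes the dependence on $\|X\|$ and on the radius of a level set.

### 3.2 Gaussian Designs

We next determine how small $\lambda$ can be. Put
$$\lambda_c=\sqrt{2\log(d/n)/n}.$$

**Theorem 3.9.** Fix $\gamma\in(0,1)$ and $\psi\ge1$. Let the rows of $\sqrt nX$ be independent $N(0,\Sigma)$, where $\Sigma$ has unit diagonal and spectrum in $[1/\psi,\psi]$. There is $C_0=C_0(\gamma,\psi)$ such that, if $d\ge C_0n$, then with probability at least $1-9e^{-n}$ statements (I) and (II) hold simultaneously for all $y\ne0$ and all $\mu\in(0,\|y\|]$.

(I) Assumption 3.1 holds with $\lambda_{\min}=(1+\gamma)\lambda_c$ and $\chi,\beta,1/\rho\le C_0$. For every $\lambda\ge(1+\gamma)\lambda_c$ and $\varepsilon\in(0,1)$, ISTA started from zero with $L_{\rm init}=1$ attains (3.6) within
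$$C_0\,\varepsilon^{-1}\big(1+\log(\|y\|/\mu)\big)$$
iterations.

(II) For every $0<\lambda\le(1-\gamma)\lambda_c$ and every $L_{\rm init}>0$, ISTA started from zero satisfies
$$\mathcal F_{0,\lambda}(\theta^{(t)})\ge(1+\gamma/5)\min\mathcal F_{0,\lambda}\qquad\text{for all }t\le\|y\|/\mu.$$

(III) If in addition $\Sigma=I$, $n\to\infty$ and $\log d=o(n)$, then with probability tending to one some response is critical at a value $\lambda^\circ\ge2(1+\gamma)\lambda_c$ with $\lambda^\circ\asymp\sqrt{\log d/n}$.

Thus the price of smoothing changes from $\log(1/\mu)$ to $1/\mu$ at a location that, to first order, depends neither on the response nor on the correlations of the design.

The lower bounds in this paper concern the iteration of §2, not all first order methods. Part (II) concerns the start at zero and makes no claim about warm starts.

## 4 Extension to Precision Matrix Estimation

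The TIGER estimator (Liu and Wang, 2017) regresses each column of the standardized data matrix on the other columns by SQRT-Lasso. Our bounds are uniform in the response, so they cover all $d$ regressions on one event. The precision matrix need not be sparse.

**Corollary 4.1.** Fix $\gamma\in(0,1)$ and $\psi\ge1$. Take $n$ independent samples from a centered Gaussian distribution on $\mathbb R^d$ whose correlation matrix has spectrum in $[1/\psi,\psi]$, and scale the columns of the data matrix to unit norm. There is $C_1=C_1(\gamma,\psi)$ such that, if $C_1n\le d\le e^{n/C_1}$, the following holds with probability at least $1-C_1e^{-n/C_1}$.

Let $\mu\in(0,1]$ and $\varepsilon\in(0,1/2]$, and draw $\lambda$ log-uniformly from $[\Lambda,e\Lambda]$, where $\Lambda\ge(1+\gamma)\lambda_c$. Started from zero with $L_{\rm init}=1$, ISTA solves all $d$ smoothed regressions to KKT residual $\varepsilon$ in an expected total of at most $C_1d\log(e/\mu)\log(1/\varepsilon)$ iterations.

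## A Intermediate Results

Unless stated otherwise, Assumption 3.1 holds and $\lambda\ge\lambda_{\min}$, so that $\lambda\le\chi(\lambda-\tau)$. We write $\mathcal F=\mathcal F_{\mu,\lambda}$. Along a run we write $\sigma_t=\sigma(\theta^{(t)})$ and $w_t=w_\lambda(\theta^{(t)})$.

For two points $\theta,\theta'$ with associated quantities $r,\sigma,u$ and $r',\sigma',u'$, put
$$\bar\sigma=\frac{\sigma+\sigma'}2,\qquad x=\|u-u'\|,\qquad\delta=\frac{|\sigma-\sigma'|}{\bar\sigma}.$$
Then $r-r'=\bar\sigma(u-u')+\frac12(\sigma-\sigma')(u+u')$. If $\sigma>\sigma'$, then $\|u\|=1\ge\|u'\|$. By symmetry, $(\sigma-\sigma')(\|u\|^2-\|u'\|^2)\ge0$ in all cases. Therefore
$$\langle u-u',r-r'\rangle\ge\bar\sigma x^2,\qquad\|r-r'\|\le\bar\sigma(x+\delta). \tag{A.1}$$

We first show that a bounded KKT residual forces sparsity.

**Lemma A.1.** Let $\|u\|\le1$.

(a) We have $\|\mathcal S_\tau(X^\top u)\|\le\beta$. Hence zero is admissible, and for $\lambda'>\tau$ at most $\beta^2/(\lambda'-\tau)^2$ entries of $X^\top u$ have modulus at least $\lambda'$.

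(b) If $\|X^\top u-\lambda z\|\le\beta$ for some $z\in\partial\|\theta\|_1$, then $\|\theta\|_0\le k$.

(c) If $\lambda'\ge\lambda e^{-1/(2\chi)}$, then $\lambda'-\tau\ge(\lambda-\tau)/2$, and every minimizer at $\lambda'$ has at most $k$ nonzero entries.

*Proof.* (a) For $p=\mathcal S_\tau(X^\top u)$, (3.1) gives $\|p\|^2=\langle u,Xp\rangle-\tau\|p\|_1\le\beta\|p\|$. The consequences follow, since $w_\lambda(0)=\|\mathcal S_\lambda(X^\top u(0))\|$.

(b) Let $s=\|\theta\|_0$. Pairing with $\operatorname{sign}(\theta)$ gives
$$\lambda s\le\|X\operatorname{sign}(\theta)\|+\beta\sqrt s\le2\beta\sqrt s+\tau s.$$

(c) We have $\lambda'\ge\lambda-\lambda/(2\chi)\ge\lambda-(\lambda-\tau)/2$. On the support of a minimizer, the entries of $X^\top u$ have modulus $\lambda'$. Now apply (a). ∎

The next lemma shows that admissibility is preserved.

**Lemma A.2.** Consider a trial (2.2), put $u^+=u(\theta^+)$, and let
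$$J=\operatorname{supp}\theta\cup\operatorname{supp}\theta^+\cup\{j:|(X^\top u^+)_j|>\lambda\}.$$

(a) For any design and any $\lambda>0$, we have $\|v\|\le w_\lambda(\theta)$, and the trial is accepted if $L\ge\|X_J\|^2$. In particular, every run satisfies $w_{t+1}\le\|v_t\|\le w_t$.

(b) If $\theta$ is admissible, then $\|X_J\|^2\le L_*$. Hence a run from an admissible point has admissible iterates with at most $k$ nonzero entries, $L\le\kappa\rho$, and $\mu\le\sigma_t\le2\|y\|$.

*Proof.* (a) By (2.2), $v=X^\top u-\lambda z^+$ for some $z^+\in\partial\|\theta^+\|_1$. For any $z\in\partial\|\theta\|_1$, monotonicity of the subdifferential gives $\langle z^+-z,v\rangle\ge0$. Thus $\|v\|^2\le\langle X^\top u-\lambda z,v\rangle$, which proves $\|v\|\le w_\lambda(\theta)$.

Let $L\ge\|X_J\|^2$, and note that $v$ is supported in $J$. Bound the loss at $\theta^+$ by inserting $\sigma=\sigma(\theta)$ in (2.1), and bound the penalty using $z^+$. This gives the first test:
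$$\mathcal F(\theta^+)-\mathcal F(\theta)\le-\eta\langle X^\top u-\lambda z^+,v\rangle+\frac{\eta^2\|Xv\|^2}{2\sigma}\le-\frac\eta2\|v\|^2.$$
For the second test, use the subgradient at $\theta^+$ that equals $z^+$ on $J$ and $X^\top u^+/\lambda$ off $J$. Then
$$w_\lambda(\theta^+)^2\le\|v_J+X_J^\top(u^+-u)\|^2\le\|v\|^2+2\langle Xv,u^+-u\rangle+L\|u^+-u\|^2.$$
Since $\eta Xv=r(\theta)-r(\theta^+)$, (A.1) bounds the middle term by $-(\sigma/\eta)\|u^+-u\|^2=-L\|u^+-u\|^2$.

(b) By (a), $\|v\|\le\beta$, so Lemma A.1(b) applies to both $\theta$ and $\theta^+$. Together with Lemma A.1(a), this gives $|J|\le9k/4$. By (3.1),
$$\|X_J\|\le\beta+\frac{3\beta\tau}{\lambda_{\min}-\tau}\le3\chi\beta.$$
So $L$ is doubled only while $L<L_*$. Accepted steps increase neither $w_\lambda$ nor $\mathcal F$, so they preserve admissibility. Finally, $\|r\|\le2\mathcal F(0)+\mu/2\le2\|y\|$. ∎

We now show that a small KKT residual locates the noise level, and that the noise level locates the iterate.

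**Lemma A.3.** Let $a>0$, and let $\theta$ satisfy $\|\theta\|_0\le k$ and $w_\lambda(\theta)\le a\sqrt\rho$.

(a) If $\theta'$ satisfies the same conditions, then $\|r-r'\|\le2a\bar\sigma+2|\sigma-\sigma'|$.

(b) If $a\le1/(8\chi)$, then $e^{-a}\hat\sigma(\lambda e^{-4a})\le\sigma(\theta)\le e^a\hat\sigma(\lambda e^{4a})$.

*Proof.* Let $\|\theta'\|_0\le k$, $\lambda'>0$ and $m=\lambda/\lambda'$. Let $p=X^\top u-\lambda z$ and $p'=X^\top u'-\lambda'z'$ attain $w_\lambda(\theta)$ and $w_{\lambda'}(\theta')$. Pair $p-mp'$ with $\theta-\theta'$, and use $\langle z-z',\theta-\theta'\rangle\ge0$ and (3.2). The result is
$$\langle u-mu',r-r'\rangle\le\frac{w_\lambda(\theta)+m\,w_{\lambda'}(\theta')}{\sqrt\rho}\,\|r-r'\|. \tag{A.2}$$

(a) With $m=1$, (A.1) and (A.2) give $x^2\le2a(x+\delta)$, hence $x\le2a+\delta$. Substitute this in the second inequality of (A.1).

(b) First take $\lambda'=\lambda e^{4a}$ and $\theta'=\hat\theta(\lambda')$, so that $1/2\le m\le1-2a$. The point $\theta'$ is sparse by Lemma A.1(c). Suppose $\sigma>\sigma'$. Then $\|u\|=1$ and $\langle u,r-r'\rangle\ge\sigma-\sigma'$. Writing $u-mu'=m(u-u')+(1-m)u$, we obtain from (A.1) and (A.2)
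$$\tfrac12x^2+2a\delta\le a(x+\delta). \tag{A.3}$$
Thus $a\delta\le ax-x^2/2\le a^2/2$, and $|\log(\sigma/\sigma')|\le\delta/(1-\delta/2)\le a$. This proves the upper bound.

Next take $\lambda'=\lambda e^{-4a}$ and $\theta'=\hat\theta(\lambda')$, so that $m\ge1+2a$. Lemma A.1(c) again applies. Suppose $\sigma'>\sigma$. Then $\|u'\|=1$ and $-\langle u',r-r'\rangle\ge\sigma'-\sigma$. Writing $u-mu'=(u-u')-(m-1)u'$ gives (A.3) again, and the lower bound follows. ∎

The next lemma is the main estimate. It does not require $\sigma_t$ to be monotone.

**Lemma A.4.** For a run from an admissible point, let $M(a)$ be the number of indices $t$ with $a/2<w_t/\sqrt\rho\le a$. Then
$$M(a)\le92\kappa D/a\quad\text{for all }a>0, \tag{A.4}$$
$$M(a)\le C\kappa\big(1+\xi_\lambda(4a)\big)\quad\text{for }a\le1/(8\chi). \tag{A.5}$$

*Proof.* Let $t_1<\dots<t_j$ be such indices whose noise levels all lie in $[\varsigma,e^b\varsigma]$, where $\varsigma>0$ and $b\le1$. Let $\theta=\theta^{(t_1)}$ and $\theta'=\theta^{(t_j)}$. For $i<j$ we have $\|v_{t_i}\|\ge w_{t_j}>a\sqrt\rho/2$. By (2.3), step $t_i$ therefore lowers $\mathcal F$ by at least $\varsigma a^2/(8\kappa)$, and no other step raises $\mathcal F$. Convexity and (3.2) give
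$$(j-1)\frac{\varsigma a^2}{8\kappa}\le\mathcal F(\theta)-\mathcal F(\theta')\le w_\lambda(\theta)\|\theta-\theta'\|\le a\|r-r'\|. \tag{A.6}$$

For (A.4), take $b=1$ and use $\|r-r'\|\le2e\varsigma$. This gives $j\le1+44\kappa/a$. The range of $\log\sigma_t$ is covered by at most $2D$ unit intervals. Also $M(a)=0$ unless $a\le2\beta/\sqrt\rho\le2\kappa$. Hence $M(a)\le2D\cdot46\kappa/a$.

For (A.5), Lemma A.3(b) confines $\log\sigma_t$ to an interval of length $\ell=2a+8a\,\xi_\lambda(4a)$. Divide it into $\lceil\ell\rceil$ pieces of length $b=\ell/\lceil\ell\rceil$. Within a piece, Lemma A.3(a) gives $\|r-r'\|\le2e\varsigma(a+b)$. By (A.6), $j\le1+44\kappa(1+b/a)$. Summing over the pieces gives $M(a)\le45\kappa(1+2\ell/a)$. ∎

The last lemma limits how fast the noise level can move.

**Lemma A.5.** Let $L_{\rm init}\ge L_*$ and $0<h\le1/(4\chi)$. Let $\theta^{(0)}$ be any minimizer at $\lambda'=\lambda e^{\pm h}$. Then $\theta^{(0)}$ is admissible at $\lambda$, and the run at $\lambda$ satisfies
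$$w_0\le4\chi\beta h,\qquad\Big|\log\frac{\sigma_{t+1}}{\sigma_t}\Big|\le\frac{w_t}{2\chi\beta}.$$

*Proof.* Let $g=X^\top u(\theta^{(0)})\in\lambda'\partial\|\theta^{(0)}\|_1$. Each coordinate of the KKT residual at $\lambda$ has modulus at most $|\lambda-\lambda'|\le2h\lambda$. It vanishes unless $|g_j|\ge\min\{\lambda,\lambda'\}$. By Lemma A.1(a) and (c), there are at most $4\beta^2/(\lambda-\tau)^2$ such coordinates. Hence $w_0\le4\chi\beta h\le\beta$. Also $\mathcal F(\theta^{(0)})\le e^h\mathcal F_{\mu,\lambda'}(\theta^{(0)})\le2\mathcal F(0)$.

By Lemma A.2,
$$\frac{|\sigma_{t+1}-\sigma_t|}{\sigma_t}\le\frac{\|Xv_t\|}L\le\frac{w_t}{3\chi\beta}\le\frac13.$$
Finally, $|\log(1+s)|\le3|s|/2$ for $|s|\le1/3$. ∎

## B Proof of Theorem 3.4

**Upper bound.** Consider an admissible start with $a=w_0/\sqrt\rho>0$. Since $w_t$ is nonincreasing, it is halved after exactly $M(a)$ iterations. Apply (A.5) if $a\le1/(16\chi)$, and (A.4) otherwise.

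**Lower bound.** We may assume $H_\lambda<\infty$. Fix $h\le1/(4\chi)$ and start from $\hat\theta(\lambda e^{\pm h})$. The value of $L$ never changes and every iterate is admissible. Hence $w_t$ is halved every $H_\lambda$ steps, and $\sum_tw_t\le2H_\lambda w_0$. By Lemma A.5, the total variation of $\log\sigma_t$ is at most $4hH_\lambda$.

Since $w_t\to0$, Lemma A.3(b) and the continuity of $\hat\sigma$ at $\lambda$ give $\sigma_t\to\hat\sigma(\lambda)$. Therefore
$$|\log\hat\sigma(\lambda e^{\pm h})-\log\hat\sigma(\lambda)|\le4hH_\lambda.$$
Adding the bounds for the two signs gives $\xi_\lambda(h)\le4H_\lambda$. ∎

## C Proof of Theorem 3.5

Since $w_t$ is nonincreasing, $T_\lambda(\varepsilon)=\sum_{j\ge1}M(2^j\varepsilon)$. Summing (A.4) proves (3.3).

For (3.4), the terms with $a=2^j\varepsilon>1/(8\chi)$ contribute at most $C\kappa\chi D$ by (A.4). For the remaining terms, the function $h\mapsto h\,\xi_\lambda(h)$ is nondecreasing, so
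$$1+\xi_\lambda(4a)\le2\int_{4a}^{8a}\big(1+\xi_\lambda(h)\big)\frac{dh}h.$$
These intervals have disjoint interiors and lie in $[\varepsilon,1]$. Now (A.5) gives (3.4).

The function $G(s)=\log\hat\sigma(e^s)$ is nondecreasing, with total increase at most $D$. By Fubini's theorem, for every $h>0$,
$$\int_0^\infty\xi_\lambda(h)\frac{d\lambda}\lambda=\frac1{2h}\int_{\mathbb R}\big(G(s+h)-G(s-h)\big)\,ds\le D. \tag{C.1}$$
Averaging (3.4) and using (C.1) proves (3.5).

Finally, let $\theta=\theta^{(t)}$ with $t\ge T_\lambda(\varepsilon)$, and let $\hat\theta=\hat\theta(\lambda)$. By convexity, (3.2) and (2.1),
$$\mathcal F(\theta)-\mathcal F(\hat\theta)\le\varepsilon\|r(\theta)-r(\hat\theta)\|\le\varepsilon\big(\mathcal F_{0,\lambda}(\theta)+\mathcal F(\hat\theta)+\mu/2\big).$$
Combining this with $\mathcal F_{0,\lambda}(\theta)\le\mathcal F(\theta)+\mu/2$ and $\mathcal F(\hat\theta)\le\min\mathcal F_{0,\lambda}$ gives (3.6). ∎

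## D Proofs of Propositions 3.6 and 3.7

**Proposition 3.6.** Both $0$ and $(1-\mu/\|y\|)\theta^\circ$ have $u=y/\|y\|$, so both minimize (1.2) at $\lambda^\circ$. The second has noise level $\mu$. By monotonicity, $\hat\sigma(\lambda')=\mu$ for all $\lambda'<\lambda^\circ$.

We have $\lambda\ge\lambda_{\min}$ and $\lambda e^{4\varepsilon}<\lambda^\circ$. So Lemma A.3(b) gives $\sigma_T\le e^\varepsilon\mu$ at $T=T_\lambda(\varepsilon)$. On the other hand, $\sigma_0=\|y\|$, and zero is a minimizer at $\lambda e^h$. By Lemma A.5, each step changes $\log\sigma_t$ by at most $2h$. ∎

**Proposition 3.7.** Fix $h\le1/(4\chi)$, and let $\theta=\hat\theta(\lambda e^h)$ and $\theta'=\hat\theta(\lambda e^{-h})$. Both have at most $k$ nonzero entries. Their residual norms are therefore at least $\Delta\ge\mu$, so $u$ and $u'$ are unit vectors. Let $\phi$ be the angle between them. We may assume $\sigma>\sigma'$.

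With $m=e^{2h}$, (A.2) gives $\langle u-mu',r-r'\rangle\le0$, that is,
$$(m\sigma+\sigma')(1-\cos\phi)\le(m-1)(\sigma-\sigma').$$
Hence $\sin^2\phi\le2(1-\cos\phi)\le4h(\sigma-\sigma')/\sigma$.

Every point on the line through $r$ and $r'$ is the residual of a vector with at most $2k$ nonzero entries, so it has norm at least $\Delta$. Computing the area of the triangle with vertices $0,r,r'$ in two ways gives
$$\sigma\sigma'\sin\phi\ge\Delta\|r-r'\|\ge\Delta(\sigma-\sigma').$$
Together these bounds yield $\log(\sigma/\sigma')\le(\sigma-\sigma')/\sigma'\le4h\sigma\sigma'/\Delta^2$. Divide by $2h$ and use $\sigma'\le\sigma\le\hat\sigma(2\lambda)$. ∎

## E Proof of Theorem 3.8

(I) The first stage starts from zero, which is admissible. The objective increases neither within a stage nor when $\lambda$ decreases, so it never exceeds $\mathcal F(0)$.

Let $\theta$ be the output of stage $K$, and put $g=X^\top u(\theta)$. If $\theta_j\ne0$, the stopping rule gives $g_j\operatorname{sign}(\theta_j)\ge(\lambda_K+\tau)/2$. Since $\tau<\lambda_{K+1}<\lambda_K$, it follows that
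$$|g_j-\lambda_{K+1}\operatorname{sign}(\theta_j)|\le|g_j|-\tau.$$
If $\theta_j=0$, the corresponding coordinate of the KKT residual has modulus $(|g_j|-\lambda_{K+1})_+\le(|g_j|-\tau)_+$. Hence $w_{\lambda_{K+1}}(\theta)\le\|\mathcal S_\tau(g)\|\le\beta$, and $\theta$ is admissible at $\lambda_{K+1}$. The iteration bound follows from (3.3) and $\omega_\lambda\le w_\lambda$.

(II) The variables $\log\lambda_K$ are uniform on intervals of length $q$ with disjoint interiors. By (C.1), $\mathbb E\sum_K\xi_{\lambda_K}(h)\le D/q$ for every $h$. Sum (3.4) over the stages and take expectations. ∎

## F Proof of Theorem 3.9

In this section, $c_1,c_2,\dots$ depend only on $\gamma$ and $\psi$. Put $\ell=\log(d/n)$, which we may take large in terms of $\gamma$ and $\psi$. We use standard concentration and covering bounds (Wainwright, 2019, Chapters 2, 5 and 6).

**Part 1: uniform bounds.** For a unit vector $u$ and $s\in(0,1]$, define
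$$f_s(u)=\operatorname{dist}(X^\top u,s\lambda_cB_\infty).$$
Since $X^\top u\sim N(0,\Sigma/n)$, this is a $\sqrt{\psi/n}$-Lipschitz function of a standard Gaussian vector. Therefore
$$\operatorname{Var}f_s(u)\le\psi/n,\qquad \mathbb P\big(|f_s(u)-\mathbb Ef_s(u)|>b\big)\le2e^{-nb^2/(2\psi)}.$$
With $Z\sim N(0,1)$, we have $\mathbb Ef_s(u)^2=e^\ell\,\mathbb E(|Z|-s\sqrt{2\ell})_+^2$. For $a\ge0$,
$$\mathbb P(|Z|>a+1)\le\mathbb E(|Z|-a)_+^2\le e^{-a^2/2}.$$
It follows that $\mathbb Ef_1(u)\le1$, and that for fixed $s<1$,
$$\mathbb Ef_s(u)=\exp\big((1-s^2)\ell/2+o(\ell)\big)\qquad(\ell\to\infty), \tag{F.1}$$
uniformly in $n$ and $\Sigma$.

Let $\nu=\gamma/16$, and let $\mathcal N$ be a $\nu$-net of the unit sphere with at most $(3/\nu)^n$ points. Put $b=\sqrt{2\psi(1+\log(3/\nu))}$. With probability at least $1-8e^{-n}$,
$$|f_s(u)-\mathbb Ef_s(u)|\le b\quad\text{for all }u\in\mathcal N\text{ and }s\in\Big\{1,\ 1-\frac\gamma8,\ 1-\frac{5\gamma}8,\ 1-\frac{7\gamma}8\Big\}. \tag{F.2}$$
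We work on this event.

The case $s=1$ gives $X^\top\mathcal N\subset(1+b)B_2+\lambda_cB_\infty$. Since $(1-\nu)B_2\subset\operatorname{conv}\mathcal N$, we obtain
$$X^\top B_2\subset\beta B_2+\tau B_\infty,\qquad\beta=\frac{1+b}{1-\nu},\qquad\tau=\frac{\lambda_c}{1-\nu}\le\Big(1+\frac\gamma2\Big)\lambda_c. \tag{F.3}$$
This implies (3.1).

For a unit vector $u$, choose $u_0\in\mathcal N$ within distance $\nu$. Applying (F.3) to $u-u_0$ gives
$$f_{s+2\nu}(u_0)-\beta\le f_s(u)\le f_{s-2\nu}(u_0)+\beta.$$
Define $Q=\inf_uf_{1-\gamma}(u)$ and $R=\sup_uf_{1-\gamma/2}(u)$, where $u$ ranges over unit vectors. By (F.1) and (F.2), for large $\ell$,
$$Q>0,\qquad R/Q\le\gamma/100,\qquad\inf_uf_{1-\gamma/4}(u)>0. \tag{F.4}$$

**Part 2: proof of (I).** Take $\lambda_{\min}=(1+\gamma)\lambda_c$. Then $\chi\le4/\gamma$, and $m=\lfloor2k\rfloor\le16\beta^2n/(\gamma^2\ell)$. If $m=0$, then (3.2) holds with $\rho=1$. Otherwise, for large $\ell$, we have $m\le n/2$ and $\binom dm\le(ed/m)^m\le e^{c_1n}$. By (3.1), $\|Xv\|\le\sqrt{L_*}\|v\|$ for all $v$ with $\|v\|_0\le m$.

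For a fixed unit vector $v$ and $a\in(0,1)$, the bound $\mathbb P(\chi^2_n\le ns)\le(es)^{n/2}$ gives
$$\mathbb P(\|Xv\|\le2a)\le(2a\sqrt{e\psi})^n.$$
Take an $(a/\sqrt{L_*})$-net of the unit sphere in each coordinate subspace of dimension $m$. The probability that some net point has $\|Xv\|\le2a$ is at most
$$e^{c_1n}\big(3\sqrt{L_*}/a\big)^{n/2}\big(2a\sqrt{e\psi}\big)^n\le(c_2\sqrt a)^n.$$
For a sufficiently small $a=a(\gamma,\psi)$, this is at most $e^{-n}$. Outside that event, approximation by the net gives (3.2) with $\rho=a^2$. The iteration bound now follows from Theorem 3.5.

**Part 3: proof of (II).** We first show that the iterates stay close to zero. Consider a step with $\|r(\theta^{(t)})\|\ge\mu$. Then $u_t=u(\theta^{(t)})$ is a unit vector, and $v_t\in X^\top u_t-\lambda B_\infty$. Hence $\|v_t\|\ge Q$. By (2.3), the length of the step satisfies
$$\eta_t\|v_t\|\le\frac{2\big(\mathcal F(\theta^{(t)})-\mathcal F(\theta^{(t+1)})\big)}Q.$$
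All such steps together have length at most $2\|y\|/Q$.

The first step has $\sigma_0=\|y\|$ and $\|v_0\|=w_0\ge Q$. It cannot lower the objective by more than $\|y\|$, so its acceptance forces $L\ge w_0^2/2$. This bound persists, because $L$ never decreases. By Lemma A.2(a), a step with $\|r(\theta^{(t)})\|<\mu$ therefore has length at most $\mu w_0/L\le2\mu/Q$. We conclude that
$$\|\theta^{(t)}\|\le4\|y\|/Q\qquad\text{for }t\le\|y\|/\mu. \tag{F.5}$$

Next we show that no such point is nearly optimal. Put $\tilde\lambda=(1-\gamma/2)\lambda_c\ge\lambda$. The definition of $R$ gives $\|X\theta\|\le R\|\theta\|+\tilde\lambda\|\theta\|_1$. For $\theta$ as in (F.5), (F.4) then yields
$$\mathcal F_{0,\lambda}(\theta)\ge\frac\lambda{\tilde\lambda}\big(\|y-X\theta\|+\tilde\lambda\|\theta\|_1\big)\ge\frac\lambda{\tilde\lambda}\big(\|y\|-R\|\theta\|\big)\ge\frac{(1-\gamma/25)\lambda\|y\|}{(1-\gamma/2)\lambda_c}.$$
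The last inequality in (F.4) says that $\|X^\top u\|_\infty\ge(1-\gamma/4)\lambda_c\|u\|$ for all $u$. Comparing support functions gives $XB_1\supset(1-\gamma/4)\lambda_cB_2$. So $y$ has an interpolant with $\ell_1$ norm at most $\|y\|/((1-\gamma/4)\lambda_c)$, and
$$\min\mathcal F_{0,\lambda}\le\frac{\lambda\|y\|}{(1-\gamma/4)\lambda_c}.$$
The ratio of the two bounds is at least $(1+\gamma/4)(1-\gamma/25)\ge1+\gamma/5$.

**Part 4: proof of (III).** Let $J$ consist of the first $s=\lfloor cn/\log d\rfloor$ indices, where $c>0$ is a small absolute constant. Then $s\to\infty$ and $s/n\to0$. Put
$$G=X_J^\top X_J,\qquad\theta^\circ_J=G^{-1}\mathbf 1,\qquad\theta^\circ_{J^c}=0,\qquad y=X\theta^\circ.$$
All statements below hold with probability tending to one.

The singular values of $X_J$ lie within $2\sqrt{s/n}$ of one, so $\|\theta_J^\circ-\mathbf 1\|\le Cs/\sqrt n$. The component of $\theta_J^\circ-\mathbf 1$ along $\mathbf 1$ therefore has entries of size $O(\sqrt{s/n})$. By rotational invariance of $G$, the orthogonal component has a uniformly distributed direction in $\mathbf 1^\perp$. Its entries are thus at most $C\sqrt{s\log s/n}\le C\sqrt c$ in modulus. For small $c$, all entries of $\theta_J^\circ$ are positive.

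We have $X_J^\top y/\|y\|=\lambda^\circ\mathbf 1$, where
$$\lambda^\circ=(\mathbf 1^\top G^{-1}\mathbf 1)^{-1/2}=(1+o(1))/\sqrt s.$$
For small $c$, this gives $\lambda^\circ\ge6\sqrt{\log d/n}\ge2(1+\gamma)\lambda_c$. Given $X_J$, the remaining entries of $X^\top y/\|y\|$ are $N(0,1/n)$, so they are all at most $2\sqrt{\log d/n}<\lambda^\circ$ in modulus. Hence $y$ is critical at $\lambda^\circ$. ∎

## G Proof of Corollary 4.1

The standardized matrix is $X\Gamma$, where $X$ is as in Theorem 3.9 and $\Gamma$ is diagonal with entries $1/\|X_j\|$. Apply Theorem 3.9(I) with $\gamma/2$ in place of $\gamma$. We may take $\rho\le1$. By Gaussian concentration, all diagonal entries of $\Gamma$ lie in $[1/2,1+\gamma/4]$ with probability at least $1-2de^{-n/c_3}$, where $c_3$ depends only on $\gamma$.

On these events, $X\Gamma$ satisfies Assumption 3.1 with $\beta$, $\tau$ and $\lambda_{\min}$ multiplied by $1+\gamma/4$, with $\rho$ divided by $4$, and with $k$ and $\chi$ unchanged. The new $\lambda_{\min}$ is at most $(1+\gamma)\lambda_c$. The assumption passes to every column submatrix, and each response has unit norm. Apply (3.5) to each of the $d$ regressions and sum. ∎
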